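\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\done}{\hfill$\Box$\bigskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Lipschitz Near-Optimal Projections and the Price of Stability\\ in Signal Space Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
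Signal space greedy methods recover a signal that is $k$-sparse in a dictionary of $n$ atoms, with near-oracle error and sparse output. They rely on near-optimal projections, which can jump when the data move slightly. We ask how sparse the output can be if such jumps are forbidden. In an orthonormal basis $2k$ atoms suffice. For general dictionaries the answer is essentially $k^2\log n$. Every dictionary has a near-optimal projection with an absolute Lipschitz constant that uses $O(k^2\log n\,\log(k\log n))$ atoms. For some dictionaries, every continuous near-optimal projection needs $\Omega(k^{2-\varepsilon}\log n)$ atoms. Under the $\D$-RIP we obtain a sparse Lipschitz estimator that is near-oracle and, up to a constant, minimax for the given dictionary. The upper bounds also cover block sparsity. They rest on a sparse form of Kirszbraun's extension theorem.
\end{abstract}

\section{Introduction}

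A signal $x\in\R^d$ is to be estimated from the measurements
\begin{equation}\label{eq:model}
y=\M x+\ee ,
\end{equation}
where $\M\in\R^{m\times d}$ is known and $\ee$ is noise. The signal is sparse in a nonzero dictionary $\D\in\R^{d\times n}$, whose columns (atoms) are grouped into $n/B$ blocks of size $B$. We write $\Sigma_k$ for the set of signals $\D\alpha$ with $\alpha$ supported on at most $k$ blocks, so that $B=1$ is ordinary sparsity. The matrix $\M$ has the block-$\D$-RIP with constant $\delta_k$ \cite{CENR,GN} if
\[
(1-\delta_k)\norm{v}^2\le\norm{\M v}^2\le(1+\delta_k)\norm{v}^2\qquad\text{for all }v\in\Sigma_k .
\]

{\bfseries Signal space methods.} Signal Space CoSaMP \cite{DNW} accesses the dictionary through approximate projections. In the formulation of Giryes and Needell \cite{GN0,GN}, two procedures $\mathcal S$ and $\tilde{\mathcal S}$ select supports of at most $\zeta k$ blocks, subject to
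\begin{equation}\label{eq:pair}
\norm{z-\Pj_{\mathcal S(z)}z}^2\le C_k\dist(z,\Sigma_k)^2,
\qquad
\norm{\Pj_{\tilde{\mathcal S}(z)}z}^2\ge\tilde C_k\max_{T\in\mathcal T_k}\norm{\Pj_Tz}^2 .
\end{equation}
Here $\mathcal T_k$ is the family of supports of at most $k$ blocks, and $\Pj_T$ is the orthogonal projection onto the span of the atoms in $T$. These are the tail and head approximations of \cite{HIS}. Under conditions on $C_k$, $\tilde C_{2k}$ and $\delta_{(3\zeta+1)k}$, it is shown in \cite{GN} that the method returns a signal in $\Sigma_{\zeta k}$ whose error is controlled by the largest projection of $\M^*\ee$ onto a sparse support. For white Gaussian noise of variance $\sigma^2$, the squared error is $O(Bk\sigma^2\log n)$. This is within a logarithmic factor of the oracle that knows the support.

\subsection{Stability}
The oracle has three good properties: it is accurate, its output is sparse, and it is a Lipschitz function of $y$. Greedy methods imitate the first two. They offer no guarantee of the third, since a small change in the data can change the selected support. Can one estimator have all three, whatever the dictionary?

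The question already concerns the projection. To leave room for continuity, we allow any point in the span of the selected atoms.

\begin{defn}
A map $\Pi:\R^d\to\Sigma_{\zeta k}$ is a near-optimal projection with constant $C_k$ if $\norm{z-\Pi(z)}^2\le C_k\dist(z,\Sigma_k)^2$ for all $z\in\R^d$.
\end{defn}

A support of $\Pi(z)$ then satisfies the first requirement in \eqref{eq:pair}. In an orthonormal basis with $B=1$, soft thresholding at the $(2k+1)$-st largest magnitude is a continuous example with $\zeta=2$ and $C_k=2$.

For general dictionaries, the closest earlier results that we know come from approximation theory. Continuous nonlinear approximation was studied by DeVore, Howard and Micchelli \cite{DHM}. Kainen, K\r{u}rkov\'a and Vogt \cite{KKV} showed that best approximation by a fixed number of terms typically has no continuous selection; this leaves open what extra terms can achieve. Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW} combined dimension reduction with Kirszbraun's theorem to obtain Lipschitz encoders and decoders, also for compressed sensing. Their decoders need not have sparse output. Extensions built from partitions of unity \cite{JLS,LS} can control the number of terms, but their Lipschitz bounds grow with the dimension.

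\subsection{Our contribution}
Let $1\le k\le n/B$ and $L\ge2$, and put
\begin{equation}\label{eq:zeta}
\nu=Bk+k\log\frac{en}{Bk},\qquad \zeta_L=\left\lceil C\,\nu\,\frac{\log(\nu L)}{\log L}\right\rceil .
\end{equation}
Throughout, $C$ and $c$ are positive absolute constants. Our first result holds for every dictionary.

\begin{thm}\label{thm:proj}
There is a $CL$-Lipschitz map $\Pi:\R^d\to\Sigma_{\zeta_Lk}$ such that
\begin{equation}\label{eq:six}
\norm{\Pi(z)-x}\le6\norm{z-x}\qquad\text{for all }z\in\R^d,\ x\in\Sigma_k .
\end{equation}
In particular, $\Pi$ is a near-optimal projection with $C_k=49$.
\end{thm}

The second result gives an estimator with all three properties.

\begin{thm}\label{thm:est}
Let $\M$ have the block-$\D$-RIP with $\delta=\delta_{2k}<1$. There is a $CL/\sqrt{1-\delta}$-Lipschitz map $\hat x:\R^m\to\Sigma_{\zeta_Lk}$ such that, for all $x\in\Sigma_k$ and all $\ee$,
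\begin{equation}\label{eq:det}
\norm{\hat x(y)-x}\le\frac{24}{1-\delta}\max_{T\in\mathcal T_{2k}}\norm{\Pj_T\M^*\ee}.
\end{equation}
If $\ee$ is white Gaussian noise of any variance $\sigma^2$, then for every $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:gauss}
\norm{\hat x(y)-x}^2\le\frac{C\sigma^2(\nu+t)}{(1-\delta)^2}.
\end{equation}
Moreover, with the infimum taken over all measurable estimators,
\begin{equation}\label{eq:minimax}
\sup_{x\in\Sigma_k}\E\norm{\hat x(y)-x}^2\le\frac{C}{1-\delta}\,\inf_{\tilde x}\sup_{x\in\Sigma_k}\E\norm{\tilde x(y)-x}^2 .
\end{equation}
\end{thm}

For $B=1$ these maps use about $k^2\log n$ atoms. The third result shows that this is nearly unavoidable.

\begin{thm}\label{thm:lower}
For every $0<\varepsilon<1$ there are $c_\varepsilon,A_\varepsilon>0$ with the following property. Let $B=1$, $k\ge1$, $\Lambda\ge2$ and $n\ge(k\Lambda)^{A_\varepsilon}$. There is a dictionary with $n$ atoms for which
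\[
K\ \ge\ c_\varepsilon\,k^{2-\varepsilon}\,\frac{\log n}{\log\Lambda}
\]
whenever either of the following exists:
\begin{itemize}
\item[(a)] a continuous near-optimal projection $\R^d\to\Sigma_K$ with $C_k\le\Lambda^2$;
\item[(b)] for some matrix $\M$, an estimator $\R^m\to\Sigma_K$ with Lipschitz constant $L'$, where $1+L'\norm{\M}\le\Lambda$, whose worst-case risk over $\Sigma_k$ in white Gaussian noise is finite.
\end{itemize}
\end{thm}

\noindent{\bf Remarks.}

\noindent{\bf 1.} The choice $L=2$ gives an absolute Lipschitz constant and $\zeta=O(\nu\log\nu)$. The choice $L=\nu$ gives $\zeta=O(\nu)$ with the same $C_k$. Thus, for $B=1$, fixed $C_k\ge49$ and $n$ at least a large power of $k$, the worst-case inflation $\zeta$ required by continuity lies between the orders $k^{1-\varepsilon}\log n$ and $k\log n$. For fixed $k$ it is $\Theta(\log n)$.

\noindent{\bf 2.} The estimator does not depend on $\sigma$. By \eqref{eq:minimax}, it pays a logarithmic factor over the oracle only for those dictionaries for which every estimator must do so.

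\noindent{\bf 3.} The second requirement in \eqref{eq:pair} has no useful continuous version. It implies that $H(z)=\Pj_{\tilde{\mathcal S}(z)}z$ satisfies $\ip{z}{H(z)}>0$ on the unit sphere of $\range(\D)$. If any continuous $H$ with values in $\Sigma_K$ has this property, then $H/\norm{H}$ is homotopic to the identity of that sphere, and hence onto. This forces $BK\ge\rank(\D)$.

\noindent{\bf 4.} Theorems~\ref{thm:proj} and~\ref{thm:est} are existence statements, and we make no claim about running time. Theorem~\ref{thm:lower} holds regardless of computational power.

\subsection{Organization}
Section~\ref{sec:not} lists the standard results that we use. Section~\ref{sec:lip} constructs a Lipschitz estimator without regard to sparsity. Section~\ref{sec:main} states the two main ingredients and derives the three theorems from them. The ingredients are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:end} concludes.

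\section{Notation and Standard Tools}\label{sec:not}

Norms of vectors are Euclidean and norms of matrices are spectral. The closed ball with center $u$ and radius $t$ is $\Ball(u,t)$, and $\R^T$ is the space of vectors supported on $T$. By comparing volumes, a set of points at mutual distance at least $\omega$ in a ball of radius $t$ in $\R^r$ has at most $(1+2t/\omega)^r$ elements. The ball therefore has an $\omega$-net of at most that size.

Besides Gaussian concentration, Dudley's inequality, Fano's inequality and Brouwer's theorem, we need three facts.

\begin{lem}[Kirszbraun's theorem \cite{K,V}]\label{lem:K}
A Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same Lipschitz constant.
\end{lem}

\begin{lem}[\cite{BD}]\label{lem:JL}
Given $N$ subspaces of $\R^d$ of dimension at most $\ell$, where $\ell\ge1$, there is a matrix $\mathbf A$ with at most $C(\ell+\log N)$ rows such that $\frac12\norm{v}^2\le\norm{\mathbf Av}^2\le\frac32\norm{v}^2$ on their union.
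\end{lem}

\begin{lem}[Local lemma \cite{AS}]\label{lem:LLL}
Consider finitely many events of probability at most $p$, each mutually independent of all but at most $N-1$ of the others. If $epN\le1$, then with positive probability none occurs.
\end{lem}

Every member of $\mathcal T_{2k}$ is contained in the union of two supports of exactly $k$ blocks. There are at most $\binom{n/B}{k}^2\le e^{2\nu}$ such unions.

\section{A Lipschitz Estimator in the Signal Domain}\label{sec:lip}

We begin with accuracy and stability alone. The estimator is a Lipschitz version of the testing estimators of Le Cam and Birg\'e, and the local entropy argument in the second half of the proof is theirs \cite{LC,Bi}.

\begin{lem}\label{lem:F}
Let $\delta=\delta_{2k}<1$. There is a $2/\sqrt{1-\delta}$-Lipschitz map $F:\R^m\to\R^d$ that satisfies \eqref{eq:det} with $4$ in place of $24$, and satisfies \eqref{eq:minimax} for every $\sigma$.
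\end{lem}

{\em Proof:} Let $Z=\M\Sigma_k$. For $y\in\R^m$ and $u\in Z$ define
\[
R(y,u)=\sup\left\{\norm{v-u}:\ v\in Z,\ \ip{y-u}{v-u}\ge\tfrac14\norm{v-u}^2\right\}\ \le\ 4\norm{y-u}.
\]
Suppose that $\norm{u-u'}$ exceeds both $R(y,u)$ and $R(y',u')$. Then $\ip{y-u}{u'-u}$ and $\ip{y'-u'}{u-u'}$ are both smaller than $\frac14\norm{u-u'}^2$. Adding them gives $\frac12\norm{u-u'}^2<\ip{y'-y}{u'-u}$. So in all cases
\begin{equation}\label{eq:two}
\norm{u-u'}^2\le4\norm{y-y'}^2+R(y,u)^2+R(y',u')^2 .
\end{equation}

Take an orthonormal family $o_{y,x}$ indexed by $\R^m\times\Sigma_k$ in an auxiliary Hilbert space. By \eqref{eq:two} and the block-$\D$-RIP, the assignment
\[
\big(2y,\ R(y,\M x)\,o_{y,x}\big)\longmapsto x
\]
is well defined and $(1-\delta)^{-1/2}$-Lipschitz. Extend it by Lemma~\ref{lem:K}, and let $F(y)$ be the value at $(2y,0)$. Then $F$ has the stated Lipschitz constant, and
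\begin{equation}\label{eq:FR}
\norm{F(y)-x}\le R(y,\M x)/\sqrt{1-\delta}\qquad\text{for all }y\in\R^m,\ x\in\Sigma_k .
\end{equation}
For $x'\in\Sigma_k$ we have
\[
\ip{\ee}{\M(x'-x)}\le\max_{T\in\mathcal T_{2k}}\norm{\Pj_T\M^*\ee}\,\frac{\norm{\M(x'-x)}}{\sqrt{1-\delta}} .
\]
Hence $R(\M x+\ee,\M x)\le4\max_T\norm{\Pj_T\M^*\ee}/\sqrt{1-\delta}$, which proves the first claim.

For the second, let $e^\Delta$ be the largest size, over $u\in Z$, of a subset of $Z\cap\Ball(u,t)$ with mutual distances at least $t/2$. Since $Z$ is a cone that contains a line, $\Delta$ does not depend on $t$ and $\Delta\ge\log5$.

Take such a subset with $t^2=\sigma^2\Delta/2$. A uniformly chosen element has mutual information at most $\Delta/4$ with its noisy observation. By Fano's inequality, any test for it errs with probability at least $3/4-\log2/\log5>0.3$. The corresponding signals are at mutual distance at least $t/(2\sqrt2)$. So the minimax risk is at least $c\sigma^2\Delta$.

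In the other direction, $Z\cap\Ball(u,t)$ is covered by at most $e^{j\Delta}$ balls of radius $2^{-j}t$ centered in $Z$, for every $j\ge0$. Dudley's inequality gives
\[
\E\sup_{v\in Z\cap\Ball(u,2t)}\ip{\ee}{v-u}\le C\sigma t\sqrt\Delta .
\]
This is at most $t^2/8$ for $t\ge t_0:=8C\sigma\sqrt\Delta$. For such $t$, the event $t<R(u+\ee,u)\le2t$ forces the supremum to exceed $t^2/4$. By Gaussian concentration, its probability is at most $\exp(-t^2/(512\sigma^2))$. Summing over $t=2^jt_0$ yields $\E R(u+\ee,u)^2\le C\sigma^2\Delta$. Now use \eqref{eq:FR}.
\done

\section{Main Results}\label{sec:main}

\subsection{Sparse Lipschitz Extensions}
To make the output sparse, we strengthen Lemma~\ref{lem:K} at the cost of a constant. With $L=2$, the following theorem uses $O(r\log 2r)$ values and has a Lipschitz constant independent of both $r$ and $d$.

\begin{thm}\label{thm:ext}
Let $Y\subset\R^r$ be closed and nonempty, let $\phi:Y\to\R^d$ be $1$-Lipschitz, and let $L\ge2$. There is a $CL$-Lipschitz map $G:\R^r\to\R^d$ such that
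\begin{itemize}
\item[(i)] $\norm{G(y)-\phi(y')}\le3\norm{y-y'}$ for all $y\in\R^r$ and $y'\in Y$, so that $G$ extends $\phi$;
\item[(ii)] every value of $G$ is a convex combination of at most $Cr\log(rL)/\log L$ values of $\phi$.
\end{itemize}
\end{thm}

The first two theorems follow by composition. The encoder--decoder scheme is that of \cite{CDPW}, with Theorem~\ref{thm:ext} supplying the decoder.

\medskip
{\em Proof of Theorem~\ref{thm:proj}:}
Apply Lemma~\ref{lem:JL} to $\Sigma_{2k}$ to get a matrix $\mathbf A$ with $r\le C\nu$ rows. The restriction of $\sqrt{2/3}\,\mathbf A$ to $\Sigma_k$ is $1$-Lipschitz, so it has a $1$-Lipschitz extension $f:\R^d\to\R^r$. The set $Y=f(\Sigma_k)$ is a finite union of subspaces, and the inverse map $Y\to\Sigma_k$ is $\sqrt3$-Lipschitz. Extend this inverse to a map $G$ by Theorem~\ref{thm:ext}, after rescaling, and put $\Pi=G\circ f$. Part (i) gives \eqref{eq:six}, since $3\sqrt3<6$. By part (ii), each value of $\Pi$ is a combination of at most $\zeta_L$ elements of $\Sigma_k$.
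\done

{\em Proof of Theorem~\ref{thm:est}:}
Let $\hat x=\Pi\circ F$. Lemma~\ref{lem:F} and \eqref{eq:six} give the Lipschitz bound, \eqref{eq:det} and \eqref{eq:minimax}. For $T\in\mathcal T_{2k}$, the matrix $\Pj_T\M^*$ has rank at most $2Bk$ and norm at most $\sqrt2$. By Gaussian concentration and a union bound, with probability at least $1-e^{-t}$,
\[
\max_{T\in\mathcal T_{2k}}\norm{\Pj_T\M^*\ee}\le\sqrt2\,\sigma\big(\sqrt{2Bk}+\sqrt{4\nu+2t}\big).
\]
This gives \eqref{eq:gauss}.
\done

\subsection{A Nearly Quadratic Lower Bound}
The obstruction is a subspace $U$ in which the $k$-sparse signals form a net, although $U$ is contained in no span of much fewer than $k^2$ atoms. A discontinuous map can jump between the points of the net. A continuous one has to fill the space between them.

\begin{prop}\label{prop:code}
Under the assumptions of Theorem~\ref{thm:lower}, there are $n'\le n$, a subspace $W\subset\R^{n'}$, a Euclidean space $U$, a linear map $\Psi:\R^{n'}\to U$ and a number $K_0\ge c_\varepsilon k^{2-\varepsilon}\log n/\log\Lambda$ such that
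\begin{itemize}
\item[(i)] each point of the unit ball of $U$ is within $1/(4\Lambda)$ of $\Psi\alpha$ for some $k$-sparse $\alpha\in W$;
\item[(ii)] $\Psi(W\cap\R^T)\ne U$ whenever $|T|<K_0$.
\end{itemize}
\end{prop}

{\em Proof of Theorem~\ref{thm:lower}:}
Choose $u_0\in U$ with $\norm{u_0}\le1/2$ outside the finitely many proper subspaces in (ii). For $|T|<K_0$, the point $(u_0,0)$ does not belong to the subspace $\{(\Psi\alpha,\Pj_{W^\perp}\alpha):\alpha\in\R^T\}$, so it is at positive distance from it. Hence there is $\Gamma>0$ such that
\begin{equation}\label{eq:Gamma}
\Psi\alpha=u_0\ \text{ and }\ |\supp\alpha|<K_0\quad\Longrightarrow\quad\Gamma\norm{\Pj_{W^\perp}\alpha}\ge1 .
\end{equation}
Define the dictionary by $\D\alpha=(\Psi\alpha,\ \Gamma\,\Pj_{W^\perp}\alpha)$, and repeat atoms to reach exactly $n$.

Let $K<K_0$. Suppose that $\Pi:\R^d\to\Sigma_K$ is continuous and that, for some finite $b$,
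\begin{equation}\label{eq:add}
\norm{z-\Pi(z)}\le\Lambda\dist(z,\Sigma_k)+b\qquad\text{for all }z .
\end{equation}
Replacing $\Pi(z)$ by $\Pi(tz)/t$ for large $t$, we may assume $b\le1/4$. By (i), for every $u$ in the unit ball of $U$,
\begin{equation}\label{eq:half}
\norm{\Pi(u,0)-(u,0)}\le1/2 .
\end{equation}
Let $\Pi_U$ be the first component of $\Pi$. The map $u\mapsto u_0+u-\Pi_U(u,0)$ sends the unit ball into itself, so it has a fixed point $u$. There $\Pi(u,0)=\D\alpha$ with $\Psi\alpha=u_0$ and $|\supp\alpha|\le K$. Now \eqref{eq:Gamma} contradicts \eqref{eq:half}.

Case (a) is \eqref{eq:add} with $b=0$. In case (b), let $\hat x$ be the estimator and put $\Pi(z)=\hat x(\M z)$. For $x\in\Sigma_k$,
\[
\norm{\Pi(x)-x}\le\E\norm{\hat x(\M x+\ee)-x}+L'\,\E\norm{\ee},
\]
which is bounded uniformly in $x$. Since $\Pi$ is $(\Lambda-1)$-Lipschitz, \eqref{eq:add} holds again.
\done

\section{Proofs}\label{sec:proofs}

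\subsection{Proof of Theorem~\ref{thm:ext}}
The weights of the convex combination will minimize a quadratic function over a simplex. The quadratic part gives the Lipschitz bound, as in the convex-analytic proofs of Kirszbraun's theorem \cite{ALM}. The linear part contains random heights, which keep the minimizer sparse. We borrow the use of exponential heights from the partitions of Miller, Peng and Xu \cite{MPX}.

There are three lemmas. The first counts the indices that are active, or nearly active, in one random program. For a probability vector $\lambda$ we write $\bar w=\sum_j\lambda_jw_j$.

\begin{lem}\label{lem:ties}
Let $(w_j)_{j\in J}$ be finitely many affinely independent vectors at mutual distance at most $1$. Let $a_j\in\R$ and $0<\tau\le1/e$, and let $h_j$ be independent exponential variables with rates at most $\beta$. Let $\lambda$ be the probability vector minimizing
\begin{equation}\label{eq:QP}
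\sum_j\lambda_j(a_j-h_j)+\frac\tau2\norm{\bar w}^2 ,
\end{equation}
and let $g_j=a_j-h_j+\tau\ip{w_j}{\bar w}$ be the gradient at $\lambda$. Put $\omega=\tau/(e\beta)$, and let $N$ be the number of indices $j$ with $g_j\le\min_lg_l+\omega$. Then
\[
\E\,(e\tau)^{-N}\le e^\beta/\tau .
\]
\end{lem}

{\em Proof:}
We compare \eqref{eq:QP} with a program that has an added ridge term. For $t\in\{0,1\}$, let $\lambda^t$ minimize \eqref{eq:QP} plus $\frac t2\norm{\lambda}^2$. Affine independence makes it unique.

For $\gamma\in\R$ write $b_j=b_j(\lambda,\gamma)=a_j+\tau\ip{w_j}{\bar w}+\gamma$. By the optimality conditions, a probability vector $\lambda$ with support $S$ equals $\lambda^t$ if and only if, for some $\gamma$,
\[
h_j=b_j+t\lambda_j\quad(j\in S),\qquad h_j\le b_j\quad(j\notin S).
\]
The map $(\lambda,\gamma)\mapsto(b_j+t\lambda_j)_{j\in S}$ is affine. Its Jacobian is
\[
\mathcal J_S(t)=\sqrt{|S|}\ \prod_{l=1}^{|S|-1}(\tau\mu_l+t),
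\]
where the $\mu_l>0$ are the eigenvalues of the Gram matrix of $(w_j)_{j\in S}$ compressed to the vectors with zero sum. The sum of the $\mu_l$ is
\[
\frac1{|S|}\sum_{i<j\text{ in }S}\norm{w_i-w_j}^2\le|S|-1,
\]
so their product is at most $1$. Therefore
\begin{equation}\label{eq:jac}
\mathcal J_S(0)\le\tau^{|S|-1}\mathcal J_S(1).
\end{equation}

Let $f_j$ and $F_j$ be the density and distribution function of $h_j$, and put $\theta=1/(e\tau)$. For $t=0$ we have $g_j-\min_lg_l=b_j-h_j$. Integrating over the probability vectors with support $S$ and over $\gamma\in\R$ gives
\begin{align}
\PP(\supp\lambda^1=S)&=\mathcal J_S(1)\iint\prod_{j\in S}f_j(b_j+\lambda_j)\prod_{j\notin S}F_j(b_j)\,d\gamma\,d\lambda,\label{eq:I1}\\
\E\big[\theta^N\mathbf 1_{\supp\lambda^0=S}\big]&\le\theta^{|S|}\mathcal J_S(0)\iint\prod_{j\in S}f_j(b_j)\prod_{j\notin S}\tilde F_j(b_j)\,d\gamma\,d\lambda,\label{eq:I0}
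\end{align}
where $\tilde F_j(b)=F_j(b)+\theta\,[F_j(b)-F_j(b-\omega)]$.

For $b\ge0$,
\[
\theta\,[F_j(b)-F_j(b-\omega)]\le\theta\omega e^{\beta\omega}f_j(b)\le\frac{f_j(b)}{e\beta}\le F_j(b+1/\beta)-F_j(b).
\]
Consequently
\[
\tilde F_j(b)\le F_j(b+1/\beta),\qquad f_j(b)\le e^{1+\beta\lambda_j}f_j(b+1/\beta+\lambda_j).
\]
Both inequalities also hold for $b<0$, where their left sides vanish.

Insert them in \eqref{eq:I0} and shift $\gamma$ by $1/\beta$. By \eqref{eq:jac} and \eqref{eq:I1},
\[
\E\big[\theta^N\mathbf 1_{\supp\lambda^0=S}\big]\le\theta^{|S|}\tau^{|S|-1}e^{|S|+\beta}\,\PP(\supp\lambda^1=S)=\frac{e^\beta}\tau\,\PP(\supp\lambda^1=S).
\]
Summing over $S$ finishes the proof.
\done

We now set up the programs that define $G$. Put $\eta=1/30$, $\tau=1/(6L)$, $\rho(y)=\dist(y,Y)$ and $\Omega=\R^r\setminus Y$. We may assume that $\Omega$ is nonempty. Choose a maximal set of points $p_j\in\Omega$ with
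\begin{equation}\label{eq:sep}
\norm{p_i-p_j}\ge\eta\max(\rho_i,\rho_j)\quad(i\ne j),\qquad\text{where }\rho_j=\rho(p_j).
\end{equation}
This set is countable. Since it is maximal and $\rho$ is $1$-Lipschitz, for each $y\in\Omega$ there is an $i$ with
\begin{equation}\label{eq:cover}
\norm{y-p_i}\le2\eta\min(\rho(y),\rho_i).
\end{equation}

Let $y_j$ be a point of $Y$ nearest to $p_j$, and let $x_j=\phi(y_j)$. For $i\ne j$,
\[
\norm{x_i-x_j}\le\rho_i+\rho_j+\norm{p_i-p_j}\le(3/\eta)\norm{p_i-p_j}.
\]
With an auxiliary orthonormal family $(o_j)$, define
\[
w_j=\big(p_j,\ \eta x_j/3,\ \eta\rho_jo_j/2\big).
\]
These vectors are linearly independent, and
\begin{equation}\label{eq:w}
\norm{w_i-w_j}^2\le3\norm{p_i-p_j}^2 .
\end{equation}

Given heights $h_j\ge0$, a point $y$ and a finite index set $J$, let $\lambda^J(y)$ minimize \eqref{eq:QP} with $a_j=\norm{y-p_j}^2-\frac\tau2\norm{w_j}^2$. The gradient at the minimizer is
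\begin{equation}\label{eq:g}
g_j(y)=\norm{y-p_j}^2-h_j-\frac\tau2\norm{w_j-\bar w}^2+\frac\tau2\norm{\bar w}^2 ,
\end{equation}
and every index in the support minimizes it over $J$. The second lemma shows that this program is stable and local.

\begin{lem}\label{lem:local}
(a) For fixed $J$ and any heights, $\norm{\bar w(y)-\bar w(y')}\le(2/\tau)\norm{y-y'}$.

(b) Suppose that $0\le h_j\le\eta^2\rho_j^2$ for all $j$. For $y\in\Omega$, let $J(y)$ be the finite set of indices with $\norm{y-p_j}\le4\eta\rho(y)$. If $J\supset J(y)$, then $\lambda^J(y)$ is supported in $J(y)$, and so it does not depend on $J$.
\end{lem}

{\em Proof:}
(a) Let $\lambda,\lambda'$ be the minimizers at $y,y'$, and write $\bar p=\sum_j\lambda_jp_j$ and $\bar p'=\sum_j\lambda'_jp_j$. Adding the optimality conditions $\ip{g(y)}{\lambda'-\lambda}\ge0$ and $\ip{g(y')}{\lambda-\lambda'}\ge0$ gives
\[
\tau\norm{\bar w-\bar w'}^2\le2\ip{y-y'}{\bar p-\bar p'}\le2\norm{y-y'}\norm{\bar w-\bar w'} .
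\]

(b) Let $j$ maximize $R=\norm{y-p_j}$ over the support. By \eqref{eq:w} and convexity, $\norm{w_j-\bar w}^2\le12R^2$. Take $i$ as in \eqref{eq:cover}. The inequality $g_j(y)\le g_i(y)$ and formula \eqref{eq:g} give
\[
R^2-\eta^2(\rho(y)+R)^2-6\tau R^2\le4\eta^2\rho(y)^2 .
\]
Since $6\tau\le1/2$, it follows that $(1/2-2\eta^2)R^2\le6\eta^2\rho(y)^2$. Thus $R\le4\eta\rho(y)$.
\done

The third lemma finds heights that work at all locations and scales at once.

\begin{lem}\label{lem:heights}
There are heights $0\le h_j\le\eta^2\rho_j^2$ such that, for every $y\in\Omega$, the minimizer $\lambda(y)$ of Lemma~\ref{lem:local}(b) has at most $s=\lceil Cr\log(rL)/\log L\rceil$ nonzero entries.
\end{lem}

{\em Proof:}
Let $\Ball_i=\Ball(p_i,2\eta\rho_i)$ and $J_i=\{j:\norm{p_j-p_i}\le\rho_i/4\}$. By \eqref{eq:cover}, the balls $\Ball_i$ cover $\Omega$. For $y\in\Ball_i$ we have $J(y)\subset J_i$, because $2\eta+4\eta(1+2\eta)\le1/4$. For $j\in J_i$ we have $3/4\le\rho_j/\rho_i\le5/4$.

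Choose the $h_j$ independently, exponential with means $\eta^2\rho_j^2/(7r)$. Let $E_i$ be the event that either $h_i>\eta^2\rho_i^2$, or $\lambda^{J_i}(y)$ has more than $s$ nonzero entries for some $y\in\Ball_i$. The minimizer depends continuously on the heights, so $E_i$ is open.

To estimate $\PP(E_i)$, divide lengths by $\rho_i$ and heights by $\rho_i^2$. This does not change the minimizers. The vectors $(w_j)_{j\in J_i}$ are now at mutual distance at most $1$, and the rates of their heights are at most $\beta=11200\,r$. By Lemma~\ref{lem:local}(a), each difference $g_j-g_l$ with $j,l\in J_i$ is Lipschitz in $y$, with constant at most
\[
2\norm{p_j-p_l}+2\norm{w_j-w_l}\le4 .
\]
Take an $(\omega/4)$-net of $\Ball_i$ with at most $(2/\omega)^r$ points, where $\omega=\tau/(e\beta)$. An index in the support at $y$ has $g_j\le\min_lg_l+\omega$ at the nearest net point. Since $1/(e\tau)\ge L$, Lemma~\ref{lem:ties} and Markov's inequality give
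\[
\PP(E_i)\le e^{-7r}+(12e\beta L)^r\cdot6Le^\beta\cdot L^{-s}\le2e^{-7r},
\]
provided that the constant in $s$ is large enough.

The event $E_i$ depends only on $(h_j)_{j\in J_i}$. If $J_l$ meets $J_i$, then $3/5\le\rho_l/\rho_i\le5/3$ and $\norm{p_l-p_i}\le\rho_i$. By \eqref{eq:sep}, such points $p_l$ are at mutual distance at least $\rho_i/50$, so there are at most $101^r$ of them. As $e\cdot2e^{-7r}\cdot101^r<1$, Lemma~\ref{lem:LLL} shows that any finite family of the events can be avoided.

Given a finite index set $I$, avoid $E_l$ for all $l\in\bigcup_{i\in I}J_i$, and then set the heights outside this union to zero. The result is a point of the compact product $\prod_j[0,\eta^2\rho_j^2]$ that avoids $E_i$ for all $i\in I$. Since the events are open, some point of the product avoids them all.
\done

{\em Proof of Theorem~\ref{thm:ext}:}
Fix the heights of Lemma~\ref{lem:heights}. Put $G=\phi$ on $Y$ and $G(y)=\sum_j\lambda_j(y)x_j$ on $\Omega$. Then (ii) holds. If $\lambda_j(y)>0$, Lemma~\ref{lem:local}(b) gives
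\[
\norm{y_j-y}\le\rho_j+\norm{p_j-y}\le(1+8\eta)\rho(y)\le2\rho(y).
\]
So $\norm{x_j-\phi(y')}\le3\norm{y-y'}$ for every $y'\in Y$, and averaging gives (i). On $\Omega$, the map $G$ is $3/\eta$ times the second component of $\bar w$. Apply Lemma~\ref{lem:local}(a) with $J=J(y)\cup J(y')$ to get $\norm{G(y)-G(y')}\le1080L\norm{y-y'}$ for $y,y'\in\Omega$. All other pairs are covered by (i).
\done

\subsection{Proof of Proposition~\ref{prop:code}}
We use a circuit that hashes a long word repeatedly. There will be one coordinate for each possible state of each wire and gate, and $W$ will express agreement between neighboring states. Such local marginal constraints are familiar from linear programming decoding \cite{FWK}. The first lemma is the standard unique-neighbor property of random expanders; compare \cite{SS}.

Given maps $H_1,\dots,H_q$ and an ordered set $A$ in their domain, call $a\in A$ {\em $i$-fresh} if $H_i(a)\ne H_i(a')$ for every earlier $a'\in A$.

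\begin{lem}\label{lem:hash}
Let $\mathcal Q$ be a set of size $Q\ge2^{16}$, let $\kappa\ge2$, and put $q=17\kappa$. There are maps $H_1,\dots,H_q:\mathcal Q^\kappa\to\mathcal Q$ such that every $A\subset\mathcal Q^\kappa$ with $|A|\le\sqrt Q$ has an ordering in which each element is $i$-fresh for at least $q/2$ indices $i$.
\end{lem}

{\em Proof:}
It suffices that every nonempty such $A$ contain an element $a$ with $H_i(a)\notin H_i(A\setminus\{a\})$ for at least $q/2$ indices $i$. We can then place $a$ last and order the rest by induction.

Choose all values of the maps independently and uniformly. Fix $A$ of size $u\le\sqrt Q$, and reveal its values in a fixed order. For each $i$, at least half of the elements involved in a collision repeat an earlier value. So if $A$ has no element as above, at least $uq/4$ of the $uq$ values are repeats. Each value is a repeat with conditional probability at most $Q^{-1/2}$. The probability that $A$ fails is therefore at most
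\[
2^{uq}Q^{-uq/8}\le Q^{-uq/16}.
\]
There are at most $Q^{\kappa u}$ sets of size $u$, and $\sum_{u\ge1}Q^{-\kappa u/16}\le\sum_{u\ge1}4^{-u}<1$.
\done

The circuit is indexed by a rooted $q$-ary tree of depth $t$. A node $v$ at depth $j$ has $\kappa^{t-j}$ {\em wires}, each carrying a letter of $\mathcal Q$. If $j<t$, these wires are divided into groups of $\kappa$, and each group enters one {\em gate}. When the $p$-th gate of $v$ receives $a\in\mathcal Q^\kappa$, it writes $H_i(a)$ on the $p$-th wire of the $i$-th child of $v$, for each $i$. A word in $\mathcal Q^{\kappa^t}$ at the root thus determines the state of the whole circuit.

Introduce a coordinate for each pair (wire, letter) and each pair (gate, element of $\mathcal Q^\kappa$), and let $n'$ be their number. A vector $\alpha\in\R^{n'}$ assigns a signed measure on $\mathcal Q$ to each wire and a signed measure on $\mathcal Q^\kappa$ to each gate. Let $W$ be the subspace of vectors for which the measure of every gate satisfies two conditions:
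\begin{itemize}
\item its $\kappa$ marginals are the measures of its input wires;
\item for each $i$, its image under $H_i$ is the measure of its $i$-th output wire.
\end{itemize}
The second lemma says that each dimension of $W\cap\R^T$ that is visible at the root costs many coordinates of $T$.

\begin{lem}\label{lem:dim}
Let $|T|\le\sqrt Q$. For a node $v$, let $d(v)$ be the dimension of the restriction of $W\cap\R^T$ to the coordinates of the wires of $v$. Then
\[
|T|\ge(q/2)^t\,d(\mathrm{root}).
\]
\end{lem}

{\em Proof:}
At a leaf $v$, the number $d(v)$ is at most the number of coordinates of $T$ on the wire of $v$. It is therefore enough to show that a node $v$ with children $v_1,\dots,v_q$ satisfies
\begin{equation}\label{eq:step}
\sum_{i=1}^qd(v_i)\ge\frac q2\,d(v).
\end{equation}

Let $V$ be the restriction of $W\cap\R^T$ to the coordinates of the gates of $v$. The gate measures determine the input measures, so $\dim V\ge d(v)$. For each gate, order its coordinates in $T$ as in Lemma~\ref{lem:hash}, with freshness understood within that gate. Concatenate these orders. By Gaussian elimination, $V$ has a basis whose members have distinct last nonzero coordinates. Call a basis vector $i$-fresh if its last nonzero coordinate is $i$-fresh.

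Fix $i$, and consider a nontrivial combination of the $i$-fresh basis vectors. Its last nonzero coordinate is $i$-fresh; say it is the tuple $a$ at the $p$-th gate. No earlier tuple at this gate is mapped to $H_i(a)$, and all later tuples have mass zero. So the measure on the $p$-th wire of $v_i$ gives nonzero mass to $H_i(a)$.

Thus the $i$-fresh basis vectors have linearly independent images on the wires of $v_i$, and their number is at most $d(v_i)$. Each basis vector is counted for at least $q/2$ indices $i$. This proves \eqref{eq:step}.
\done

{\em Proof of Proposition~\ref{prop:code}:}
Fix $\kappa\ge2$, depending only on $\varepsilon$, such that $q=17\kappa$ satisfies $q^{\varepsilon/2}\ge34$. Let $t$ be the largest positive integer with $3q^t\le k$, or $t=0$ if there is none. In both cases $k/(3q)\le q^t\le k$. The circuit has at most $\frac{17}{16}q^t$ wires and no more gates than wires; for $t=0$ it is a single wire. So there are at most $k$ wires and gates in total.

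Put
\[
Q=\big\lfloor n^{1/(2\kappa)}\big\rfloor,\qquad\ell=\left\lfloor\frac{\log Q}{\log(12\Lambda k)}\right\rfloor .
\]
If $A_\varepsilon$ is large enough, then $Q\ge2^{16}$, $\ell\ge1$, $k^2\ell\le\sqrt Q$ and $n'\le kQ^\kappa\le n$. Since $(12\Lambda k)^\ell\le Q$, we can take for $\mathcal Q$ a set of $Q$ points in $\R^\ell$ that contains a $1/(4\Lambda k)$-net of the unit ball.

Let $U=(\R^\ell)^{\kappa^t}$. If $\alpha$ assigns the measure $\mu_p$ to the $p$-th wire of the root, define
\[
\Psi\alpha=\Big(\sum_{b\in\mathcal Q}\mu_p(b)\,b\Big)_{p\le\kappa^t}.
\]

A point in the unit ball of $U$ is within $\sqrt{\kappa^t}/(4\Lambda k)\le1/(4\Lambda)$ of a word in $\mathcal Q^{\kappa^t}$. Run the circuit on this word, and put a unit mass on the state of each wire and gate. This gives a $k$-sparse $\alpha\in W$ that $\Psi$ maps to the word, which proves (i).

Let $K_0=(q/2)^t\kappa^t\ell$, and note that $K_0\le k^2\ell\le\sqrt Q$. If $|T|<K_0$, then Lemma~\ref{lem:dim} gives
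\[
\dim\Psi(W\cap\R^T)\le d(\mathrm{root})<\kappa^t\ell=\dim U,
\]
which proves (ii). Finally,
\[
K_0=\Big(\frac{q^2}{34}\Big)^t\ell\ \ge\ \Big(\frac k{3q}\Big)^{2-\varepsilon/2}\frac{\log Q}{2\log(12\Lambda k)}\ \ge\ c_\varepsilon k^{2-\varepsilon}\frac{\log n}{\log\Lambda}.
\]
\done

\section{Conclusion}\label{sec:end}

The analysis in \cite{GN} allows a projection to use $\zeta k$ atoms because the best $k$ may be hard to find. If the projection must also be continuous, extra atoms can be necessary even with unlimited computation, and the worst-case number is nearly quadratic in $k$. At this price, every dictionary has a Lipschitz near-optimal projection. Under the $\D$-RIP it also has a sparse Lipschitz estimator whose risk is minimax up to a constant.

Three quantitative points remain open. We do not know whether the loss $k^\varepsilon$ in the lower bound can be removed, or whether the factor $\log\nu$ is needed for an absolute Lipschitz constant. Our lower bound also concerns only $B=1$, so the dependence on the block size in \eqref{eq:zeta} may not be optimal.

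\end{document}
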